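# Liquidity in Credit Networks with Circular Trade

Claude

*Autonomous unpublished manuscript*

## Abstract

Payment channel networks such as Lightning are commonly modeled as *credit networks*. The standard steady-state guarantees for this model assume symmetric transaction rates: $x$ pays $y$ as often as $y$ pays $x$. Real money also travels in longer cycles. Conservation requires only that rates be *balanced*, so that each agent pays as often as it is paid.

This paper asks whether balance is enough, for unit payments and rates that connect all agents. We show that large capacities drive the failure probability to zero for every such rate matrix if and only if the complement of the network has no dominating path. Every connected network of diameter at least 3 fails this test. Moreover, there is one fixed tree on which, for every $\varepsilon>0$, some balanced rates that are positive for every pair make all but an $\varepsilon$ fraction of transactions fail in steady state, whatever the capacities.

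The node constraints of Ramseyer, Goel and Mazières remove the obstruction. In a network with $n$ agents and edge expansion $h\ge3$, a single choice of constraints gives every pair failure probability $O(\min\{n,\log(1/\gamma)\}/h)$ under all connected balanced rates. Here $\gamma$ is the least fraction of transactions that leaves a nonempty proper set of agents.

## 1 Introduction

A baker pays a miller, the miller pays a farmer, and the farmer buys bread. Nobody gains or loses money in the long run, yet nobody ever pays back the person who paid them. Wages, rents and supply chains all have this circular form.

Suppose that such payments are made over a credit network. Each edge holds a fixed amount of credit or escrow, divided between its endpoints. A payment shifts this division along a path, and fails if no path has room. Circular trade puts no net load on any cut. One might therefore expect that failures come only from random fluctuations, and that enough capacity makes them rare.

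Existing analyses confirm this when rates are symmetric. Dandekar et al. [2] show that the stationary distribution is then uniform over the reachable classes of configurations, so that computing liquidity becomes a counting problem. Goel et al. [3] relate the count to expansion, and Goel and Ramseyer [4] extend the approach to continuous payments. Pickhardt's recent geometric treatment [10] also estimates feasibility under a uniform distribution.

Ramseyer, Goel and Mazières [11] add *node constraints*, which bound each agent's net borrowing and lending. They show that suitable constraints turn a network of edge expansion $h$ into a star, with failure probability $\Theta(1/h)$ under symmetric rates. In that setting, constraints limit risk and escrow at little cost in liquidity.

Circular trade has mainly been studied with a controller present. Sivaraman et al. [13] show that circulations are exactly the demands that can be sustained in a fluid model. Kanoria and Qian [6] give near-optimal admission policies for closed networks of queues. Closest to our negative results, Sivaraman et al. [14] study *deadlocks* for given demands and routes, and show that detecting them is NP-hard. To our knowledge, the steady state of a general credit network under random balanced trade has not been analyzed, with or without constraints.

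We ask which networks can carry circular trade, and whether node constraints change the answer. Throughout, payments have unit size and the rates connect all agents. There are three results.

1. Enough capacity serves every balanced rate matrix exactly when the complement of the network has no dominating path. Stars and complete graphs qualify. Networks of diameter at least 3 do not.
2. Liquidity can collapse without any deadlock. On one fixed tree, there are balanced rates under which every pair trades and every configuration is reachable from every other, but almost all transactions fail. The same rates do this for all capacities.
3. With node constraints, the $O(1/h)$ guarantee of [11] holds for all balanced rates, up to a factor $\min\{n,\log(1/\gamma)\}$. Here $\gamma$ measures how well the rates connect the agents.

Section 3 gives the first two results and Section 4 the third. Together, they show that a rule which only forbids transactions can raise the fraction that succeed from nearly 0 to nearly 1, on a network where no amount of added capital would do so.

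## 2 The Credit Network Model

A *credit network* is a connected graph $G=(V,E)$ on $n\ge2$ agents, with positive integer capacities $c(u,v)$. A *configuration* gives nonnegative integers with $w(u,v)+w(v,u)=c(u,v)$, where $w(u,v)$ is the amount that $u$ can still send to $v$. An edge is *saturated* if one of its two values is zero.

A payment $x\to y$ succeeds if there is a path from $x$ to $y$ on which $w$ is positive, and it then moves one unit along that path. For $A\subseteq V$, let
$$\sigma_A=\sum_{u\in A,\ v\notin A}w(u,v).$$
The payment succeeds if and only if $\sigma_A\ge1$ for every $A$ that contains $x$ but not $y$. Whatever route it takes, it changes $\sigma_A$ by $[y\in A]-[x\in A]$, where brackets denote indicators. We therefore identify configurations with the same $\sigma$. The resulting states are the cycle-equivalence classes of [2].

The *score* of $v$ is $S_v=\sigma_{\{v\}}$. A *node constraint* confines $S_v$ to an interval, and any payment that would violate it fails.

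### 2.1 Transaction Rates

Each ordered pair $x\ne y$ attempts payments according to an independent Poisson clock of rate $\lambda_{xy}\ge0$. Write $\lambda(A,B)=\sum_{x\in A,y\in B}\lambda_{xy}$.

**Definition 2.1 (Balanced Rates).** Rates are *balanced* if $\sum_y\lambda_{xy}=\sum_y\lambda_{yx}$ for every $x$. Their *connectivity* is
$$\gamma=\min_{\emptyset\ne A\subsetneq V}\frac{\lambda(A,V\setminus A)}{\lambda(V,V)},$$
and they are *connected* if $\gamma>0$.

Balanced rates send equal traffic in both directions across every cut. Note also that $\gamma\le1/n$.

**Definition 2.2 (Liquidity).** Given a stationary distribution, the *liquidity* from $x$ to $y$ is the probability that a payment $x\to y$ would succeed. The *failure probability* is one minus the liquidity.

In steady state, each agent's successful incoming and outgoing payments have equal rates. Balance is thus necessary for the failure probabilities to vanish as capacities grow. Our results hold for every stationary distribution, so we need not assume that there is only one.

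## 3 Unconstrained Credit Networks

### 3.1 General Graphs

Consider the path $a$–$b$–$c$–$d$ with the circular trade $a\to c\to b\to d\to a$. If $b$ holds all of the money on both of its edges, and $d$ holds all of the money on the third, then all four payments fail. Symmetric rates can never lead into such a deadlock, because the last payment could be reversed. Balanced rates can.

**Definition 3.1 (Dominating Path).** A path in a graph is *dominating* if every vertex lies on it or has a neighbor on it.

Let $\overline G$ be the complement of $G$, which joins the pairs of agents that share no edge.

**Theorem 3.2.** *Fix a connected graph $G$.*

1. *Suppose that $\overline G$ has no dominating path. Then for any fixed connected balanced rates, the failure probability of every pair tends to $0$ as the minimum capacity tends to infinity.*
2. *Suppose that $\overline G$ has a dominating path. Then there are connected balanced rates such that, for all capacities and all initial configurations, almost surely only finitely many transactions succeed.*

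*Proof.* See Appendix A. ∎

Stars, complete graphs and complete bipartite graphs have disconnected complements, so they fall in the first case. Any two agents at distance at least 3 in $G$ form a dominating path of $\overline G$, so a network containing such a pair falls in the second.

Recognizing the second case is NP-complete. Take any graph with at least two vertices and attach a new leaf to each vertex. The result has a connected complement, and it has a dominating path exactly when the original graph has a Hamiltonian path.

### 3.2 Trees

A deadlock may seem a fragile obstacle. It disappears once every pair trades at a positive rate. The formerly deadlocked state is then one among very many, and one might expect its probability to vanish as capacities grow. This expectation is false.

**Theorem 3.3.** *There is a tree $T$, of diameter 4, with the following property. For every $\varepsilon>0$ there are balanced rates, positive for every ordered pair of agents, such that for every choice of capacities the steady-state fraction of successful transactions is at most $\varepsilon$. The rates with this property contain a nonempty open subset of the balanced matrices.*

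*Proof.* See Appendix B. ∎

For comparison, replace these rates by $(\lambda_{xy}+\lambda_{yx})/2$. The stationary distribution becomes uniform. If all capacities are at least $D$, every pair then has failure probability at most $4/(D+1)$.

The tree consists of a bank $b$, a large constant number $N$ of leaves attached to $b$, and a path $b$–$z$–$y$–$x$. Most trade follows the cycle $x\to\text{leaves}\to z\to y\to x$. There is also a little symmetric trade between $x$ and the bank.

Informally, the mechanism is as follows. If the bank's neighbors hold $m$ units on their edges to the bank, they are out of money with probability $t\approx N/m$. All steps of the cycle must fail equally often, so the payments $z\to y$ and $y\to x$ each fail with probability about $t$ as well. A payment from the bank to $x$ needs both of these edges, and fails with probability about $2t$. The reverse payment fails with probability about $t$. Hence the bank gains money, $m$ falls, and $t$ rises further.

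Capacities play no part in this loop. It resembles the trapping of obliquely reflected Brownian motion in a corner, studied by Varadhan and Williams [15].

## 4 Liquidity Analysis with Node Constraints

### 4.1 Star Graph

In the *constrained star* of [11], each of $n$ agents is joined to a center whose score is fixed. Agent $v$ holds $s_v\in\{0,\dots,c_v\}$ coins, and the total is conserved. A payment $x\to y$ succeeds if and only if $s_x>0$ and $s_y<c_y$. We say that the star has *margin* $r$, for an integer $r\ge1$, if some state satisfies $r\le s_v\le c_v-r$ for all $v$.

Without upper limits, this is a closed queueing network, and balanced rates make the uniform distribution stationary [5]. With upper limits that property is lost in general, but high liquidity survives.

**Theorem 4.1.** *There is an absolute constant $C$ such that, in a constrained star with margin $r$ and balanced rates of connectivity $\gamma>0$, every pair has failure probability at most*
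$$\frac{\min\{2n,\ C\log(1/\gamma)\}}{r}.$$

*Proof.* See Appendix C. ∎

### 4.2 Expander Graphs

Let $\partial(A)$ be the total capacity of the edges leaving $A$, and let $d(v)=\partial(\{v\})$. The edge expansion is $h=\min_{0<|A|\le n/2}\partial(A)/|A|$.

**Corollary 4.2.** *Every credit network with edge expansion $h\ge3$ has node constraints, chosen without knowledge of the rates, under which every pair has failure probability $O(\min\{n,\log(1/\gamma)\}/h)$ for all balanced rates of connectivity $\gamma>0$.*

*Proof.* We use the reduction of [11]. View each edge as parallel unit edges, and orient these along an Euler tour after pairing up the vertices of odd degree. This gives a configuration with $|S^0_v-d(v)/2|\le1/2$ for all $v$. Require $|S_v-S_v^0|\le r$, where $r=\lfloor(h-1)/2\rfloor$.

The cut values are determined by the scores through
$$\sigma_A=\partial(A)/2+\sum_{v\in A}\bigl(S_v-d(v)/2\bigr).$$
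The summands add to zero over $V$. For any vector $S$ that has the correct total and obeys the constraints, the right side is therefore at least
$$\partial(A)/2-(r+1/2)\min\{|A|,n-|A|\}\ge0.$$
So every payment that the constraints permit can be routed. The network is a constrained star with $c_v=2r$ and margin $r$, and Theorem 4.1 applies. ∎

When $1/\gamma$ is polynomial in $n$, the bound is $O(\log n/h)$. Some dependence on the rates is expected here, but even arbitrarily uneven rates cost at most a factor $O(n)$ over the symmetric bound.

The tree of Theorem 3.3, with capacities at least $D$, has $h\ge D/3$. Under the rates of that theorem, the fraction of successful transactions is at most $\varepsilon$ without constraints and $1-O(1/D)$ with them.

## 5 Cryptocurrency Applications and Future Work

An operator who finds that channels are depleted might conclude that demand is unbalanced, or that the channels are too small. Theorem 3.3 shows that neither need be true. In that example, additional escrow cannot repair the steady state.

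Node constraints can. Relaying a payment does not change an agent's score, so only the payer and payee need to check their limits. Each consults only its own net balance, and nobody needs to estimate demand.

### 5.1 Future Work

Theorem 3.2 classifies networks when some rates may be zero. We do not know which networks admit the stronger collapse of Theorem 3.3, and we have not tried to minimize the tree. Our negative results also give no estimate of the time that a collapse takes, which would determine its importance in practice.

On the positive side, the first part of Theorem 3.2 comes with no rate of convergence. It would also be useful to know whether $\log(1/\gamma)$ can be replaced by $\log n$ in Theorem 4.1.

## 6 Conclusion

Symmetry of transaction rates is a substantive assumption in the analysis of credit networks. When it is relaxed to balance, large capacities guarantee liquidity only on a class of graphs of diameter at most 2. Elsewhere, liquidity can collapse at every capacity, in some cases even when all pairs trade. Node constraints were introduced to limit risk and escrow, and they also guarantee that sufficiently large capacities serve all connected balanced rates on every network.

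# Appendix

## A Proof of Theorem 3.2

Call a subset of $V$ *nontrivial* if it is neither empty nor all of $V$. The first lemma is a form of the known fact that connected incomparability graphs have dominating paths (see [1]).

**Lemma A.1.** *Suppose that $\overline G$ has no dominating path. Let $\succeq$ be a preorder on $V$ in which the endpoints of every edge of $G$ are comparable. Then there is a nontrivial set $U$ such that $x\succeq y$ for all $x\notin U$ and $y\in U$.*

*Proof.* List the vertices as $v_1,\dots,v_n$ so that $v_i\succeq v_j$ whenever $i<j$ and the two are comparable. Let $I\subseteq\overline G$ be the graph of incomparable pairs. By transitivity, a vertex listed between the endpoints of an edge of $I$ is adjacent in $I$ to at least one of them.

Let $v_k$ be the last vertex in the component of $I$ that contains $v_1$. A path in $I$ from $v_1$ to $v_k$ then dominates $v_1,\dots,v_k$. Hence $k<n$, and these $k$ vertices form the whole component. Take $U=\{v_{k+1},\dots,v_n\}$. ∎

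*Proof of Part 1.* Take any sequence of capacities whose minimum tends to infinity, with a stationary distribution for each. Regard $\sigma$ as a point of the compact space $(\mathbb Z_{\ge0}\cup\{\infty\})^{2^V}$, and pass to a weakly convergent subsequence.

The payment rule of Section 2 extends to this space with $\infty\pm1=\infty$. Each event $\{\sigma_A=0\}$ is both open and closed, so each attempted payment acts continuously. The limit distribution is therefore stationary. It suffices to show that, in the limit, almost surely $\sigma_A=\infty$ for all nontrivial $A$.

Let $\mathcal F=\{A:\sigma_A<\infty\}$. Payments do not change $\mathcal F$. We may thus condition on any value of $\mathcal F$ that has positive probability, and the distribution remains stationary. The family contains $\emptyset$ and $V$. It is closed under unions and intersections, because $\sigma_{A\cup B}+\sigma_{A\cap B}\le\sigma_A+\sigma_B$. Suppose that it has a nontrivial member.

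Write $x\succeq y$ if every member of $\mathcal F$ that contains $x$ also contains $y$. Let $uv$ be an edge, and suppose that $A$ contains $u$ but not $v$, while $B$ contains $v$ but not $u$. Before the limit, $\sigma_A+\sigma_B\ge c(u,v)$, so $A$ and $B$ cannot both belong to $\mathcal F$. Hence $u$ and $v$ are comparable.

Lemma A.1 now gives a nontrivial $U$ such that every member of $\mathcal F$ is contained in $U$ or contains $U$. Let $U^-$ be the union of the members of the first kind, and $U^+$ the intersection of those of the second. Both belong to $\mathcal F$, and both are nested with every member of $\mathcal F$. At least one is nontrivial; call it $Q$.

A payment from $x\notin Q$ to $y\in Q$ could be blocked only by a member of $\mathcal F$ that contains $x$ but not $y$. No such set is nested with $Q$, so these payments always succeed. The stationary flows between the events $\sigma_Q=j$ and $\sigma_Q=j+1$ are equal, which gives
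$$\Pr[\sigma_Q=j]\,\lambda(V\setminus Q,Q)\le\Pr[\sigma_Q=j+1]\,\lambda(Q,V\setminus Q).$$
The two rates are equal and positive. Thus $\Pr[\sigma_Q=j]$ is nondecreasing in $j$, which is impossible for a finite random variable. ∎

*Proof of Part 2.* Let $p_1,\dots,p_k$ be a dominating path of $\overline G$. Partition the other vertices into sets $L_1,\dots,L_k$, where $L_i$ consists of neighbors of $p_i$ in $\overline G$. List the vertices in the order $p_1,L_1,p_2,L_2,\dots,p_k,L_k$. Consider the configuration in which the earlier endpoint of each edge holds its entire capacity.

Let $H$ be the digraph of payments that fail in this configuration. It contains every payment from a later vertex to an earlier one. It also contains the payments from $p_i$ to $L_i$ and, for $i<k$, to $p_{i+1}$, since every forward edge from $p_i$ jumps past these vertices. So $H$ contains both directions of a spanning tree and is strongly connected.

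Choose a directed cycle of $H$ through each arc of $H$, and add up these cycles. This gives connected balanced rates whose support is exactly $H$, so every attempted payment fails in our configuration. The configuration is reachable from every other, by backward payments along single edges. The chain is finite, so it is absorbed there almost surely. ∎

## B Proof of Theorem 3.3

Let the leaves be $v_1,\dots,v_N$. A configuration is described by
$$a_i=w(v_i,b),\qquad g=w(z,b),\qquad f=w(z,y),\qquad e=w(y,x).$$
Put $m=g+\sum_ia_i$ and $W=1+m+e+f$. For a small $0<\rho\le1/4$, use the following rates.

| Payment | Rate | Increases by 1 | Decreases by 1 |
|---|---|---|---|
| $x\to v_i$ | $1/N$ each | $e,f,a_i$ | $g$ |
| $v_i\to z$ | $1/N$ each | $g$ | $a_i$ |
| $z\to y$ | $1$ | | $f$ |
| $y\to x$ | $1$ | | $e$ |
| $x\to b$ | $\rho$ | $e,f$ | $g$ |
| $b\to x$ | $\rho$ | $g$ | $e,f$ |

The first four rows form the *main cycle*, which preserves $m$. The last two form the *side trade*. Add any balanced matrix $\mu$ that is positive on all pairs and has total rate $\beta\le\rho^2$. The chain is irreducible and its total rate is at most 5. In the state $\mathbf 0$, where all coordinates vanish, every payment in the table fails.

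Let $X,Y,A_i,B_i$ indicate that the payments $x\to b$, $b\to x$, $v_i\to z$, $x\to v_i$, respectively, would fail. Let $B=\frac1N\sum_iB_i$, and let $Z$ indicate that some edge is saturated. Then
$$B_i\ge X,\qquad Y\ge[e=0],\qquad Y\ge[f=0],$$
$$Z\le[e=0]+[f=0]+\sum_i(A_i+B_i).\tag{1}$$

All expectations are stationary. Set
$$p=\Pr[\text{state}\ne\mathbf 0],\qquad R=\mathbb E[WZ].$$
We will show that $p$ is small. As in [7], we apply the identity $\mathbb E[\mathcal LF]=0$ to test functions $F$, where $\mathcal L$ is the generator. Constants $C$ are absolute, and constants $C_N$ depend only on $N$. Neither depends on $\rho$, $\mu$ or the capacities.

**Step 1: Error terms.** Each test function below is smooth on the nonnegative orthant, with gradient at most $C_NW$ and second derivatives at most $C_N$. Consider the contribution to $\mathcal LF$ of a balanced family of payments with total rate $\nu$.

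If $Z=0$, all of these payments succeed. Their first-order terms cancel, because the traffic across each edge is equal in both directions. Taylor's theorem therefore bounds the contribution, in any state, by $C_N\nu(1+WZ)$ in absolute value. So we may fix
$$\delta=C_N\rho(1+R)$$
such that the side trade and $\mu$ together contribute at most $\delta$ to $\mathbb E[\mathcal LF]$ in absolute value, and $\mu$ alone contributes at most $\rho\delta$. We write $U\lesssim p+\delta$ for $U\le C(p+\delta)$, with $C$ absolute.

**Step 2: Quadratic identities.** The main cycle does not change $m^2$. The side trade gives it drift $\rho\bigl(2-X-Y-2m(Y-X)\bigr)$. Since $X=Y=1$ at $\mathbf 0$,
$$\mathbb E[m(Y-X)]\le p+\delta.\tag{2}$$
The main cycle gives $(m+e)^2$ the drift
$$1-B+[e>0]-2eB-2m(B-[e=0]).$$
Since $1-B+[e>0]$ is at most 2 and vanishes at $\mathbf 0$,
$$\mathbb E\bigl[eB+m(B-[e=0])\bigr]\le p+\delta.\tag{3}$$
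Adding (2) and (3) yields
$$\mathbb E\bigl[m(Y-[e=0])+m(B-X)+eB\bigr]\le2(p+\delta).$$
All three terms are nonnegative, and the same inequality holds with $f$ in place of $e$.

Let $J$ indicate that exactly one of $e,f$ is zero. Then $J\le(Y-[e=0])+(Y-[f=0])$, so
$$\mathbb E[mJ]+\mathbb E[m(B-X)]+\mathbb E[(e+f)B]\lesssim p+\delta.\tag{4}$$

**Step 3: States with $e=f=0$.** Let $K=[e=f=0]$, and let $u$ be the fraction of leaves with $a_i>0$. The stationary flow into any state is at most 5 times its probability. For moves of the main cycle, we may multiply this inequality by the common value of $m$ and sum over states.

From a state with $K=1$, the payments $x\to v_i$ lead to $e=f=1$ at total rate $1-B$. From there, $z\to y$ leads to $J=1$ at rate 1. Therefore $\mathbb E[mK(1-B)]\le25\,\mathbb E[mJ]$. By (4),
$$\mathbb E[mK(1-X)]\lesssim p+\delta.\tag{5}$$
Next, $X-[e=0]=X[e>0]-(1-X)[e=0]$. Using (3), the inequality $[e=0]\le K+J$, and then (4) and (5), we get
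$$\mathbb E\bigl[mX[e>0]\bigr]\lesssim p+\delta.\tag{6}$$
If $KX=1$, then $g=0$. The payments $v_i\to z$ then lead, at total rate $u$, to states with $K=1$ and $X=0$. So (5) gives $\mathbb E[muKX]\lesssim p+\delta$. Since $X\le KX+X[e>0]+J$, we conclude that
$$\mathbb E[muX]\lesssim p+\delta.\tag{7}$$
If $KX=1$ and $m>0$, then $u\ge1/N$. The same estimates therefore give $\mathbb E[mX]\le C_N(1+\delta)$.

**Step 4: Bounding $R$.** By the last bound, (2) and (4), both $\mathbb E[mY]$ and $\mathbb E[WB]$ are at most $C_N(1+\delta)$. Under the main cycle, the drifts of $Wa_i$ and $ef$ are at least
$$\frac{W(A_i-B_i)}N-2mB\qquad\text{and}\qquad f[e=0]+e[f=0]-(e+f)B,$$
respectively. Hence $\mathbb E[WA_i]$ and $\mathbb E\bigl[f[e=0]+e[f=0]\bigr]$ are also at most $C_N(1+\delta)$.

We have $W[e=0]\le1+mY+f[e=0]$, and likewise with $e$ and $f$ exchanged. So (1) gives
$$R\le C_N(1+\delta)\le C_N+C_N\rho(1+R).$$
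The state space is finite, so $R$ is finite. For all $\rho$ sufficiently small in terms of $N$, it follows that
$$R\le C_N,\qquad \delta\le C_N\rho.\tag{8}$$

**Step 5: The leaves.** Put $k=(m+N)/N\ge1$ and $\psi(a)=\sqrt{a^2+k^2}$. Take
$$F=(m+N)\sum_i\psi(a_i).$$
This function is homogeneous of degree 2 in $(a_1,\dots,a_N,m+N)$, and $0\le a_i\le m$. It therefore meets the conditions of Step 1. The main cycle fixes $k$ and gives $F$ the drift
$$k\sum_i\Bigl((1-B_i)\bigl(\psi(a_i+1)-\psi(a_i)\bigr)-(1-A_i)\bigl(\psi(a_i)-\psi(a_i-1)\bigr)\Bigr).$$

If $a_i=0$, the $i$th summand is nonnegative. If $a_i>0$, it is at least the second difference of $\psi$ at $a_i$, minus $B_i$. That second difference is always nonnegative. It is at least $1/(32k)$ when $a_i\le2k$, because $\psi''\ge1/(32k)$ on $[0,3k]$.

At least half of the leaves have $a_i\le2k$, and all leaves have $a_i>0$ when $Z=0$. Also, $\frac1N\sum_{i:a_i>0}B_i\le uX+B-X$. The drift is thus at least
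$$\frac N{64}(1-Z)-(m+N)(uX+B-X).$$
The quantity $uX+B-X$ is at most 1, and it vanishes both at $\mathbf 0$ and when $Z=0$. Let $p'=\Pr[Z=1,\ \text{state}\ne\mathbf 0]$, so that $\Pr[Z=0]=p-p'$. By (4) and (7),
$$\frac N{64}(p-p')\le Np'+C(p+\delta).$$
The constant $C$ does not depend on $N$. Fix $N\ge128C$, which determines the tree. Then
$$p\le130\,p'+\delta.\tag{9}$$

**Step 6: Choosing the rates.** By (8), for every integer $\ell\ge1$,
$$p'\le C_N/\ell+\Pr[1<W\le\ell].$$
From a state with $W\le\ell$, at most $5\ell$ payments from the table lead to $\mathbf 0$. First empty $e$ and $f$. Then, while $m>0$, use some $v_i\to z$ if $g=0$, use $x\to b$, and empty $e$ and $f$ again.

Only $\mu$ can move the chain out of $\mathbf 0$, so the stationary flow into $\mathbf 0$ is at most $\beta$. Apply the flow inequality of Step 3 backward along the sequence just described. It shows that each state with $1<W\le\ell$ has probability at most $\beta$ times a constant depending only on $N,\rho,\ell$. There are at most $\ell^{N+3}$ such states.

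Now choose $\rho$ small, then $\ell$ large, then $\beta$ small. By (8) and (9), we obtain $p+\beta\le\varepsilon$ for all capacities at once. The fraction of successful transactions is at most $p+\beta$. Finally, $\mu$ was an arbitrary small positive balanced matrix, and these form an open set among the balanced matrices. ∎

## C Proof of Theorem 4.1

Scale the rates to sum to 1. Write $\Lambda_v=\sum_y\lambda_{vy}$ and $\kappa=1/\gamma\ge n$. Constants $C$ are absolute.

The vacancies $c_v-s_v$ form a constrained star with the same margin and with transposed rates. It therefore suffices to bound $\Pr[s_x=0]$ by $n/r$ and by $C\log\kappa/r$.

We compare the star with a *pool*, which has the same rates but no upper limits. Let $\Omega_M$ be the set of allocations $\zeta$ of $M$ coins, and let $\mathbf 1_v$ denote one coin at $v$. The pool is irreducible on $\Omega_M$. By balance, the rates into and out of $\zeta$ both sum to $\sum_{v:\zeta_v>0}\Lambda_v$, so the uniform distribution is stationary. Under that distribution, counting allocations gives
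$$\Pr[\zeta_v=0]=\alpha_M:=\frac{n-1}{M+n-1},\qquad\Pr[\zeta_v\ge r]\le(1-\alpha_M)^r.\tag{10}$$

### C.1 Properties of the Pool

The first lemma is the basic coupling of particle systems [8]. The second rests on the principle that extra service cannot reduce throughput (compare [12]).

**Lemma C.1.** *Run a pool $\zeta$ and the star $s$ with the same clocks. If $\zeta\le s$ initially, this persists as long as no coordinate of $\zeta$ exceeds $2r$.*

*Proof.* Consider an attempt $x\to y$. If only the star moves, then $\zeta_x=0$, and the order is preserved. If only the pool moves, then $s_y=c_y\ge2r$, and it is again preserved. ∎

**Lemma C.2.** *From any state of $\Omega_M$, the expected time in $[0,t]$ during which $\zeta_x=0$ is at most $\alpha_Mt+nM\kappa$.*

*Proof.* Define a monotone affine operator $P_v$, which forces a payment by $v$. Set $P_vF(\zeta)=F(\zeta)$ if $\zeta_v=0$, and otherwise
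$$P_vF(\zeta)=[v=x]+\sum_y\frac{\lambda_{vy}}{\Lambda_v}F(\zeta-\mathbf 1_v+\mathbf 1_y).$$
Let $F_j(\zeta)$ be the expected number of successful payments by $x$ among the network's next $j$ attempts. Then $F_0=0$ and $F_{j+1}=\sum_v\Lambda_vP_vF_j$.

We claim that $F_j\le P_uF_j$ for all $u$. This is clear for $j=0$ and at states with $\zeta_u=0$. Assume it for $j$, and let $\zeta_u>0$.

- If $\zeta_v>0$, the two forced payments commute at $\zeta$. So $P_uP_vF_j(\zeta)=P_vP_uF_j(\zeta)\ge P_vF_j(\zeta)$.
- If $\zeta_v=0$, then $P_vF_j(\zeta)=F_j(\zeta)\le P_uF_j(\zeta)\le P_uP_vF_j(\zeta)$.

Averaging over $v$ proves the claim. Under any sequence of forced payments, then, $F_j$ plus the number of payments made by $x$ is a submartingale.

We can turn any state $\zeta'$ into $\zeta$ by forced payments. Assign each coin a target, and let the coins walk one at a time until they reach their targets. For one such walk, let $\Lambda_v\Gamma(v)$ be the expected number of departures from $v$. Then $\Gamma$ vanishes at the target, and the expected number of steps $v\to y$ is $\Gamma(v)\lambda_{vy}$.

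The walk leaves any set at most once more often than it enters. For a nontrivial upper level set $A$ of $\Gamma$, balance therefore gives
$$\gamma\Bigl(\min_A\Gamma-\max_{V\setminus A}\Gamma\Bigr)\le1.$$
Summing over the gaps between consecutive values gives $\Gamma\le n\kappa$. Optional stopping now yields $F_j(\zeta')\le F_j(\zeta)+\Lambda_xnM\kappa$.

Average over uniform $\zeta'$ and over a Poisson number $j$ with mean $t$, and divide by $\Lambda_x$. This shows that, starting from $\zeta$, agent $x$ holds a coin for expected time at least $(1-\alpha_M)t-nM\kappa$. ∎

**Lemma C.3.** *Let $1\le M\le nr$, and let $\phi_t$ be the density of the pool's law at time $t$ with respect to the uniform distribution on $\Omega_M$. Then*
$$\|\phi_t-1\|_2\le e^{-t/(Cr^2\kappa^5)}\|\phi_0-1\|_2.$$

*Proof.* Put
$$D_{uv}(F)=|\Omega_M|^{-1}\sum_{\xi\in\Omega_{M-1}}\bigl(F(\xi+\mathbf 1_u)-F(\xi+\mathbf 1_v)\bigr)^2.$$
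Morris [9, Theorem 3] shows that the pool in which every ordered pair has rate $1/(n-1)$ has relaxation time at most $C(1+M/n)^2$. Hence $\operatorname{Var}F\le Cr^2n\max_{u,v}D_{uv}(F)$.

The arcs of rate at least $\gamma/n^2$ cross every cut, so they connect all agents. By Cauchy–Schwarz along a path of such arcs,
$$\max_{u,v}D_{uv}(F)\le n^3\kappa\sum_{u,v}\lambda_{uv}D_{uv}(F).$$
Because the uniform distribution is stationary, $\frac{d}{dt}\operatorname{Var}\phi_t=-\sum_{u,v}\lambda_{uv}D_{uv}(\phi_t)$. This identity does not require reversibility. The lemma follows, since $n\le\kappa$. ∎

### C.2 Marking Coins

Mark any $r$ coins of the star, and let the marks evolve as a pool. By Lemma C.1, the star dominates this pool forever. By Lemma C.2, from any state of the star,
$$\mathbb E\int_0^t[s_x=0]\,dt'\le tn/r+nr\kappa.\tag{11}$$
Starting in stationarity and letting $t\to\infty$ proves $\Pr[s_x=0]\le n/r$.

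A subsequential limit of the same coupling gives a joint law in which $s$ has the given stationary distribution, $\zeta$ is uniform on $\Omega_r$, and $\zeta\le s$. We start from this law and gradually mark more coins.

Fix an integer $M\in[r,nr/2]$, and let $T_0=C_0r^2\kappa^6$ for a large constant $C_0$. In each *stage*, add $\lceil r/n\rceil$ marks at an agent that maximizes $s_v-\zeta_v$, and then run both chains for time $T_0$. Add fewer marks in the last stage, so as to finish with exactly $M$. There are at most $n^2$ stages. Afterwards, keep running until time $T=n^3T_0$.

Let $\tau$ be the first time that some $\zeta_v\ge2r$. Before $\tau$ we have $\zeta\le s$. Indeed, the star has at least $nr$ coins, so the agent chosen in each stage has at least $\lceil r/2\rceil\ge\lceil r/n\rceil$ unmarked coins.

**The pool stays spread out.** Consider the $L^2$ norm of the pool's density. After an addition, the law of $\zeta$ is bounded by the sum of $n$ translates of its previous law. The state space grows by a factor of at most $(1+n/r)^{\lceil r/n\rceil}\le3(n+1)$. So an addition multiplies the norm by at most $n\sqrt{3(n+1)}$.

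If $C_0$ is large, Lemma C.3 brings the norm back to at most 2 by the end of each stage. It is thus at most $C\kappa^2$ at all times. By Cauchy–Schwarz and (10), at every time and for every $v$,
$$\Pr[\zeta_v\ge r]\le q:=C\kappa^2e^{-\alpha_Mr/2}.$$

**The pool rarely overflows.** Coins arrive at $v$ at rate at most $\Lambda_v$, and leave at rate exactly $\Lambda_v$ whenever $\zeta_v>0$. Between additions, $(\zeta_v-r)_+^2$ therefore has drift at most $2[\zeta_v\ge r]$.

Consider an interval of length $t$ without additions. The probability that it begins with $\zeta_v\ge r$ is at most $q$. By optional stopping, the probability that it begins with $\zeta_v<r$ and that $\zeta_v$ reaches $2r$ is at most $2qt/r^2$. Summing over agents and intervals,
$$\Pr[\tau\le T]\le nq\,(n^2+1+2T/r^2)\le C\kappa^{12}e^{-\alpha_Mr/2}.$$
This is at most $1/n$ provided that $\alpha_M\ge\theta:=C_1\log\kappa/r$, for a large constant $C_1$.

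**Conclusion.** Suppose that $\alpha_M\ge\theta$. We bound the expected time in $[0,T]$ with $s_x=0$ in three parts. Use (11) up to time $n^2T_0$, then Lemma C.2 for the pool until $\tau$, and then (11) again from $\tau$ if $\tau\le T$. Since $s$ is stationary,
$$T\Pr[s_x=0]\le\Bigl(\frac Tr+nr\kappa\Bigr)+\bigl(\alpha_MT+nM\kappa\bigr)+\frac1n\Bigl(\frac{Tn}r+nr\kappa\Bigr).$$
By the choice of $T$, this gives $\Pr[s_x=0]\le\alpha_M+3/r$.

It remains to choose $M$. If $\alpha_r<\theta$, the initial coupling already gives $\Pr[s_x=0]\le\alpha_r<\theta$. Otherwise, take the largest integer $M\in[r,nr/2]$ with $\alpha_M\ge\theta$. Either $M=\lfloor nr/2\rfloor$ and $\alpha_M\le2/r$, or $\alpha_M\le2\alpha_{M+1}<2\theta$. In every case, $\Pr[s_x=0]\le C\log\kappa/r$. ∎
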